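# Inexact SARAH Can Be Made Exact in the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact SARAH method of Nguyen, Scheinberg and Takáč makes $\mathbb E\|\nabla F(\hat w)\|^2$ small without computing an exact gradient. We ask whether such a method can stop, after finitely many samples, at a point with $\mathbb E[\nabla F(\hat w)]=0$ exactly. It can: it suffices to apply Russian roulette to the recursive gradient estimate. For strongly convex problems with condition number $\kappa$ and gradient variance $\sigma_*^2$ at the optimum, the resulting method also achieves $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon$ with $\sigma_*^2/\epsilon+\mathcal O(\sigma_*\sqrt{\kappa/\epsilon}+\kappa\log(1/\epsilon))$ expected gradient evaluations. A finite-sample Cramér–Rao inequality shows that the leading term, including its constant, is optimal among exact methods on every instance. The sample size must be random, and no analogous result holds for unbiased estimation of the minimizer. Without strong convexity, we show that superlinear growth is the condition under which exactness is possible for arbitrary finite-variance noise. For bounded gradients, linear growth suffices, even without convexity.

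## 1. Introduction

This paper concerns the stochastic optimization problem

$$\min_{w\in\mathbb R^d}\ \big\{F(w)=\mathbb E[f(w;\xi)]\big\},\tag{1}$$

where the law $P$ of $\xi$ is available only through independent samples and $\mathbb E[\nabla f(w;\xi)]=\nabla F(w)$.

Nguyen, Scheinberg and Takáč [1] adapted SARAH [2] to problem (1). Their method, iSARAH, starts each loop from a mini-batch gradient $v_0$ and updates it with sampled gradient differences. The estimate $v_t$ is conditionally biased, but it satisfies $\mathbb E[v_t]=\mathbb E[\nabla F(w_t)]$. Under strong convexity it also tends to zero, whatever $v_0$ is [1, Proposition 1]. So an infinitely long inner loop ends at a point whose gradient has mean zero, even if the mini-batch is a single sample. This suggests a question.

*Can a stochastic method stop in finite time at a point $\hat w$ with $\mathbb E[\nabla F(\hat w)]=0$, and at what cost?*

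We call such a point **mean-stationary**. In least squares or logistic regression, the property says that the residual at a fresh observation is orthogonal to every feature, on average over the training run. If the features include indicators of overlapping groups, then the fitted model is exactly unbiased on each group.

The closest results we know are approximate, asymptotic, or depend on the test point. Angelopoulos [3] bounds the expected gradient of empirical risk minimization by a stability term of order $1/n$, and obtains one-sided guarantees by tilting the objective. Gradient equilibrium [4] is an asymptotic online analogue. Gibbs, Cherian and Candès [5] obtain exact identities for the quantile loss by refitting at each test point. The invariant law of constant-step SGD is mean-stationary [6], but SGD reaches it only in the limit.

We answer the question with a variant called roulette SARAH (rSARAH). Its inner loop stops with probability $p$ and otherwise divides the gradient estimate by $1-p$. Table 1 summarizes the strongly convex case, under the assumptions of [1]. Exactness costs nothing to first order. In fact, the complexity has leading constant one, which the analysis of ROOT-SGD [7] obtains under additional assumptions. The instance-dependent bounds of [8] allow more general norms and noise, but assume a Lipschitz Hessian and do not identify the constant. Table 2 summarizes the other cases.

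**Table 1.** Work to reach $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon$ (strongly convex).

| Method | Bound | Mean-stationary | Additional assumptions |
|---|---|---|---|
| iSARAH [1] | $\mathcal O(\max\{\sigma_*^2/\epsilon,\kappa\}\log\frac1\epsilon)$ | No | None |
| ROOT-SGD [7] | $\mathcal O(\sigma_*^2/\epsilon+\kappa\log\frac1\epsilon)$ | No | Twice differentiable |
| ROOT-SGD [7] | $(1+o(1))\,\sigma_*^2/\epsilon$ | No | Hessian continuity, fourth moments |
| **rSARAH** (Corollary 1) | $\sigma_*^2/\epsilon+\mathcal O(\sigma_*\sqrt{\kappa/\epsilon}+\kappa\log\frac1\epsilon)$ | Yes | None |
| **Lower bound** (Theorem 5) | $\sigma_*^2/\epsilon-2\sigma_*\sqrt{\kappa/\epsilon}$ | Yes | Locally bounded risk |

**Table 2.** Mean-stationarity without strong convexity.

| Setting | Result |
|---|---|
| Convex, superlinear growth | Attained by one loop (Theorem 2) |
| Convex, no superlinear growth, arbitrary finite-variance noise | Impossible (Proposition 3) |
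| Convex, bounded gradients, linear growth | Work $\mathcal O(\epsilon^{-1}\log^3\frac1\epsilon)$ (Corollary 2) |
| Non-convex, bounded gradients, linear growth | Work $\mathcal O(\epsilon^{-3/2})$ (Corollary 2) |

Russian roulette is a classical device. For quadratic losses, our inner loop is a randomly truncated Neumann series, as in the von Neumann–Ulam method [9]; see also [10]. Geometric loop lengths, without the rescaling, appear in SCSG [11] and loopless SARAH [12].

Randomized multilevel methods [13] give unbiased estimates of the *minimizer* under extra smoothness [14], and nearly unbiased ones without it [15]. They form signed combinations of approximate solutions. This does not answer our question, because $\nabla F$ is nonlinear and must be evaluated at a single output. Proposition 2 shows that the two kinds of unbiasedness behave differently. Our lower bounds adapt ideas of Wolfowitz [16], Hirano and Porter [17], and Jacob and Thiery [18].

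## 2. The Algorithm

The inner loop takes a point $w_0$ and an arbitrary vector $v_0$. Its purpose is to subtract $v_0$ from the gradient, exactly in the mean.

> **Algorithm 1: rSARAH-IN$(w_0,v_0,m)$**
>
> For $t=1,2,\dots$:
> 1. Set $w_t=w_{t-1}-\eta_{t-1}v_{t-1}$.
> 2. Draw $\xi_t$. Set $D_t=\nabla f(w_t;\xi_t)-\nabla f(w_{t-1};\xi_t)$ and $u_t=v_{t-1}+D_t$.
> 3. With probability $p_t$, stop and output $\hat w=w_t$. Otherwise set $v_t=u_t/(1-p_t)$.

When $p_t=0$, this is the SARAH update. Unless stated otherwise, we use

$$\eta_t=\frac1{L+\frac\mu2\max\{m-t,0\}},\qquad p_t=\begin{cases}0,&t\le m,\\ \mu/(2L),&t>m,\end{cases}\tag{2}$$

where $L$ and $\mu$ are the constants of Section 3.1. The loop length is then $m$ plus a geometric variable of mean $2L/\mu$. It does not depend on the data and can be drawn in advance.

The outer loop is that of iSARAH with a damping factor $\gamma_s$. Damping lets us give nearly equal weight to all batch samples, which is the principle behind ROOT-SGD [7].

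> **Algorithm 2: rSARAH**
>
> Given $\tilde w_0$, for $s=1,\dots,\mathcal T$:
> 1. Let $g_s$ be the average of $b_s$ fresh stochastic gradients at $\tilde w_{s-1}$.
> 2. Set $\tilde w_s=\text{rSARAH-IN}(\tilde w_{s-1},\gamma_sg_s,m_s)$.
>
> Output $\hat w=\tilde w_{\mathcal T}$.

**Convergence criteria.** An output $\hat w$ is *mean-stationary* if $\nabla F(\hat w)$ is integrable with mean zero. It is *$\epsilon$-accurate* if $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon$. We write $N$ for the number of samples drawn. *Work* means the number of stochastic gradient evaluations.

## 3. Convergence Analysis of rSARAH

### 3.1. Basic Assumptions

Each result uses some of the following assumptions. The first three are those of the strongly convex analysis in [1].

**Assumption 1.** For every $\xi$, the function $f(\cdot;\xi)$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** $F$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

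**Assumption 3.** $F$ has a minimizer $w_*$, and $\sigma_*^2:=\mathbb E\|\nabla f(w_*;\xi)\|^2<\infty$.

**Assumption 4.** $\|\nabla f(w;\xi)\|\le G$ for all $w$ and $\xi$, and $F(w)-r\|w\|$ is bounded below for some $r>0$.

Assumption 4 forces $r\le G$. For convex $F$, such an $r$ exists precisely when the set of minimizers is nonempty and bounded.

### 3.2. Existing Results

**Lemma 1** ([19, Section 2.1]). *Under Assumptions 1 and 2 respectively, for all $w,w'$,*

$$\|\nabla f(w;\xi)-\nabla f(w';\xi)\|^2\le L(\nabla f(w;\xi)-\nabla f(w';\xi))^T(w-w'),\tag{3}$$

$$(\nabla F(w)-\nabla F(w'))^T(w-w')\ge\mu\|w-w'\|^2.\tag{4}$$

Taking $w'=w_*$ in both inequalities gives

$$\mathbb E\|\nabla f(w;\xi)-\nabla f(w_*;\xi)\|^2\le L\nabla F(w)^T(w-w_*)\le\kappa\|\nabla F(w)\|^2.\tag{5}$$

**Lemma 2** (Wald's identities). *Let $X_1,X_2,\dots$ be i.i.d. with mean zero and finite variance. Let $N$ be a possibly randomized stopping time with $\mathbb EN<\infty$. Then $\sum_{t\le N}X_t$ has mean zero and second moment $\mathbb EN\cdot\mathbb EX_1^2$.*

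The next result is needed only for Corollary 2.

**Lemma 3** ([20]; [21, 22] for convex $F$). *Suppose every $f(\cdot;\xi)$ is $L$-smooth, the gradient variance is at most $G^2$ everywhere, and $F$ has a minimizer of norm at most $R$. Then a point with $\mathbb E\|\nabla F(w)\|\le\rho$ can be found with work $\mathcal O(1+\rho^{-3})$. If $F$ is convex, work $\mathcal O(1+\rho^{-2}\log^3(2+1/\rho))$ suffices. The constants depend only on $L$, $G$ and $R$.*

### 3.3. Special Property of the Roulette Update

For the analysis, we set $v_t=0$ when Algorithm 1 stops and let the recursion continue. All later $D_j,u_j,v_j$ then vanish, and the iterates stay at $\hat w$. Let $\mathcal F_t$ be the history through iteration $t$, and define

$$e_t=\nabla F(w_t)-v_t,\qquad a_t=\mathbb E\|v_t\|^2,\qquad c_t=\mathbb E\|v_t-u_t\|^2.$$

The roulette sends $v_t$ to zero in finite time while keeping the error $e_t$ a martingale. Part (a) below refines the estimates in [1, 2].

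**Proposition 1.** *Let Assumption 1 hold and fix $w_0,v_0$. Let the steps $\eta_t\in(0,1/L]$ be deterministic, and let $p_t\in[0,1/2]$ be determined by $\mathcal F_{t-1}$ and $\xi_t$.*

*(a) We have*

$$\|D_t\|^2\le L\eta_{t-1}\big(\|v_{t-1}\|^2-\|u_t\|^2\big).\tag{6}$$

*If Assumption 2 also holds, then*

$$\mathbb E[\|u_t\|^2\mid\mathcal F_{t-1}]\le(1-\mu\eta_{t-1})\|v_{t-1}\|^2.\tag{7}$$

*(b) The sequence $(e_t)$ is a martingale, $c_t=a_t-\mathbb E\|u_t\|^2$, and*

$$\mathbb E\|e_t-e_0\|^2\le\sum_{j=1}^t\big(\mathbb E\|D_j\|^2+c_j\big).\tag{8}$$

*Proof.* (a) Put $q=-D_t^Tv_{t-1}$. By (3), $q\ge0$ and $\|D_t\|^2\le L\eta_{t-1}q\le q$. Therefore

$$\|v_{t-1}\|^2-\|u_t\|^2=2q-\|D_t\|^2\ge q,$$

which gives (6). By (4), $\mathbb E[q\mid\mathcal F_{t-1}]\ge\mu\eta_{t-1}\|v_{t-1}\|^2$, which gives (7).

(b) By (6), $\|v_t\|\le2^t\|v_0\|$, so the variables below are bounded. Since $w_t$ is $\mathcal F_{t-1}$-measurable,

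$$e_t-e_{t-1}=\big(\mathbb E[D_t\mid\mathcal F_{t-1}]-D_t\big)+(u_t-v_t).$$

The first term is centered given $\mathcal F_{t-1}$. The second is centered given $\mathcal F_{t-1}$ and $\xi_t$. All three claims follow by orthogonality. ∎

### 3.4. One-loop (rSARAH-IN) Results

#### 3.4.1. Strongly Convex Case

**Theorem 1.** *Let Assumptions 1 and 2 hold. For any $w_0,v_0$ and any integer $m\ge1$, Algorithm 1 with parameters (2) satisfies*

$$\mathbb E[\nabla F(\hat w)]=\nabla F(w_0)-v_0,\tag{9}$$

$$\mathbb E\big\|\nabla F(\hat w)-(\nabla F(w_0)-v_0)\big\|^2\le\frac{4\kappa}m\|v_0\|^2.\tag{10}$$

*Identity (9) remains true if $\mu$ in (2) is replaced by any number in $(0,L]$.*

*Proof.* The roulette preserves the expected norm, and $\eta_t\ge\eta_0$. By (7) and Jensen's inequality,

$$\mathbb E\|v_t\|=\mathbb E\|u_t\|\le\sqrt{1-\mu\eta_0}\ \mathbb E\|v_{t-1}\|.$$

Hence $\sum_t\mathbb E\|v_t\|$ is at most a constant times $\|v_0\|$. It follows that $v_t\to0$ and $w_t\to\hat w$ in $L^1$. Thus $e_t\to\nabla F(\hat w)$ in $L^1$, and (9) follows from $\mathbb Ee_t=e_0$. This argument does not need the value of $\mu$ used in (2) to be correct.

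For (10), put $K=m+2\kappa$ and $\theta_t=L\eta_t$, so that $\theta_t=2\kappa/(K-t)$ for $t\le m$. For $t<m$, inequality (7) gives

$$a_{t+1}\le\Big(1-\frac2{K-t}\Big)a_t\le\Big(\frac{K-t-1}{K-t}\Big)^2a_t.$$

So $a_t\le(K-t)^2a_0/K^2$ for $t\le m$. In particular, $a_m\le\theta_0^2a_0$, and $(\theta_t-\theta_{t-1})a_t\le2\kappa a_0/K^2$ for $1\le t\le m$. Summing (6) by parts and using $\theta_m=1$,

$$\sum_{t=1}^m\mathbb E\|D_t\|^2\le\theta_0a_0+\sum_{t=1}^m(\theta_t-\theta_{t-1})a_t-a_m\le\theta_0a_0+\theta_0(1-\theta_0)a_0-a_m.$$

Now let $t>m$ and $p=1/(2\kappa)$. Then $\mathbb E\|u_t\|^2=(1-p)a_t$, so $c_t=pa_t$. By (7),

$$a_t\le\frac{1-2p}{1-p}a_{t-1}\le(1-p)a_{t-1}.$$

Since $c_t=0$ for $t\le m$, we obtain $\sum_tc_t\le a_m$. By (6),

$$\sum_{t>m}\mathbb E\|D_t\|^2\le\sum_{t>m}(a_{t-1}-a_t+c_t)\le2a_m.$$

Substituting these bounds into (8) gives

$$\mathbb E\|e_t-e_0\|^2\le(2\theta_0-\theta_0^2)a_0+2a_m\le(2\theta_0+\theta_0^2)a_0\le\frac{2\theta_0}{1-\theta_0}a_0=\frac{4\kappa}ma_0.$$

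Fatou's lemma yields (10). ∎

In particular, one loop is mean-stationary whenever $v_0$ is an unbiased estimate of $\nabla F(w_0)$. This holds for every batch size and every $m$.

#### 3.4.2. Non-Strongly Convex Case

Without strong convexity, we toss the coin only when the estimate is small. Call $F$ *superlinear* if $F(w)/\|w\|\to\infty$ as $\|w\|\to\infty$.

**Theorem 2.** *Let Assumption 1 hold and let $F$ be superlinear. Fix $\delta>0$ and a constant step $\eta\in(0,1/L]$. Take $p_t=1/2$ if $\|u_t\|\le\delta$, and $p_t=0$ otherwise. Then Algorithm 1 stops almost surely, (9) holds, and*

$$\mathbb E\big\|\nabla F(\hat w)-(\nabla F(w_0)-v_0)\big\|^2\le\eta L\|v_0\|^2+4\delta^2.$$

*Proof.* The expected number of tosses in a run is at most two. At each toss, $\|v_t-u_t\|\le\delta$, so $\sum_tc_t\le2\delta^2$. Summing (6) gives $\sum_t\mathbb E\|D_t\|^2\le\eta L(a_0+2\delta^2)$. By (8),

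$$\sup_t\mathbb E\|e_t-e_0\|^2\le\eta La_0+4\delta^2.$$

Thus $e_t$ converges almost surely and in $L^2$ to a limit $e_\infty$. On runs that stop, $e_\infty=\nabla F(\hat w)$, so it remains to prove termination.

Almost surely, a run contains finitely many tosses. Consider such a run that never stops and on which $e_t$ converges. For all large $t$, we have $\|v_t\|>\delta$ and $\|e_t-e_\infty\|\le\delta/4$. The function $\Phi(w)=F(w)-e_\infty^Tw$ is $L$-smooth, and $\nabla\Phi(w_t)=v_t+e_t-e_\infty$. For large $t$, therefore,

$$\Phi(w_{t+1})\le\Phi(w_t)-\tfrac34\eta\|v_t\|^2+\tfrac12\eta\|v_t\|^2\le\Phi(w_t)-\tfrac14\eta\delta^2.$$

This is impossible, because superlinearity makes $\Phi$ bounded below. ∎

Under Assumption 3, a mini-batch $v_0$ thus gives a mean-stationary output. A large batch and small $\eta,\delta$ make it arbitrarily accurate. We claim no bound on the work in this generality.

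### 3.5. Multiple-loop Results

#### 3.5.1. Strongly Convex Case

Write $V_s=\mathbb E\|\nabla F(\tilde w_s)\|^2$ and $\lambda_s=4\kappa/m_s$.

**Lemma 4.** *Under Assumptions 1–3, Algorithm 2 satisfies $\mathbb E[\nabla F(\tilde w_s)]=(1-\gamma_s)\mathbb E[\nabla F(\tilde w_{s-1})]$ and*

$$V_s\le\big((1-\gamma_s)^2+\lambda_s\gamma_s^2\big)V_{s-1}+\gamma_s^2(1+\lambda_s)\frac{(\sigma_*+\sqrt{\kappa V_{s-1}})^2}{b_s}.\tag{11}$$

*Proof.* Apply Theorem 1 conditionally on $\tilde w_{s-1}$ and $g_s$. This gives the first claim, together with

$$V_s\le\mathbb E\|\nabla F(\tilde w_{s-1})-\gamma_sg_s\|^2+\lambda_s\gamma_s^2\,\mathbb E\|g_s\|^2.$$

The error $g_s-\nabla F(\tilde w_{s-1})$ is conditionally centered. By (5) and Minkowski's inequality, its second moment is at most $(\sigma_*+\sqrt{\kappa V_{s-1}})^2/b_s$. Expanding both squares gives (11). ∎

To choose the parameters, fix a positive $\sigma\ge\sigma_*$ and a real $n\ge256\kappa$. Let $J\ge0$ be the integer with $n_0:=2^{-J}n\in[256\kappa,512\kappa)$. Put

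$$n_j=2^jn_0,\qquad S=\big\lceil\log_2(2+4n_0V_0/\sigma^2)\big\rceil,\qquad\mathcal T=S+J.$$

An upper bound on $V_0$ may be used in place of $V_0$. Set

$$(\gamma_s,b_s,m_s)=\begin{cases}\big(1,\ \lceil6n_0\rceil,\ \lceil32\kappa\rceil\big),&s\le S,\\ \big(\tfrac12,\ \lceil n_j\rceil,\ \lceil4\sqrt{\kappa n_j}\rceil\big),&s=S+j+1,\ \ 0\le j<J.\end{cases}\tag{12}$$

**Theorem 3.** *Under Assumptions 1–3, Algorithm 2 with parameters (12) satisfies*

$$\mathbb E[\nabla F(\hat w)]=0,\qquad\mathbb E\|\nabla F(\hat w)\|^2\le\Big(1+16\sqrt{\frac\kappa n}\Big)\frac{\sigma^2}n.$$

*Its expected work is at most $n+\mathcal O(\sqrt{\kappa n}+\kappa S)$, with a universal constant. There is a deterministic $\bar N$ obeying the same bound such that $\mathbb P(N>\bar N+t)\le e^{-t/(4\kappa)}$ for all $t\ge0$.*

*Proof.* Since $\gamma_1=1$, Lemma 4 shows that every $\tilde w_s$ with $s\ge1$ is mean-stationary.

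For $s\le S$ we have $\lambda_s\le1/8$, so (11) gives

$$V_s\le\frac{V_{s-1}}8+\frac98\cdot\frac{2\sigma^2+2\kappa V_{s-1}}{6n_0}\le\frac{V_{s-1}}2+\frac{3\sigma^2}{8n_0}.$$

Hence $V_S\le2^{-S}V_0+3\sigma^2/(4n_0)\le\sigma^2/n_0$.

Put $x_j=n_jV_{S+j}/\sigma^2$ and $\delta_j=\sqrt{\kappa/n_j}\le1/16$. We prove $x_j\le1+16\delta_j$ by induction, starting from $x_0\le1$. Since $\lambda_{S+j+1}\le\delta_j$, inequality (11) gives

$$x_{j+1}\le\frac{1+\delta_j}2\Big(x_j+(1+\delta_j\sqrt{x_j})^2\Big).$$

The induction hypothesis implies $x_j\le2$, so $(1+\delta_j\sqrt{x_j})^2\le1+3\delta_j$. Using $\delta_{j+1}=\delta_j/\sqrt2$, we get

$$x_{j+1}\le(1+\delta_j)(1+9.5\,\delta_j)\le1+11.1\,\delta_j\le1+16\,\delta_{j+1}.$$

The case $j=J$ is the stated accuracy.

The expected work is $\sum_s(b_s+2m_s+4\kappa)$. The bound on it follows from

$$\sum_{j<J}n_j\le n,\qquad\sum_{j<J}\sqrt{\kappa n_j}=\mathcal O(\sqrt{\kappa n}),\qquad\kappa J=\mathcal O(\sqrt{\kappa n}).$$

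Finally, $N-\sum_s(b_s+m_s)$ is a sum of $\mathcal T$ independent geometric variables with parameter $p=1/(2\kappa)$. Each such variable $T$ satisfies

$$\mathbb Ee^{pT/2}=\frac{p}{e^{-p/2}-1+p}\le2.$$

Markov's inequality gives the tail bound with $\bar N=\sum_s(b_s+m_s+4\kappa)$. ∎

**Corollary 1.** *Under Assumptions 1–3, rSARAH finds a mean-stationary, $\epsilon$-accurate point with expected work at most*

$$\frac{\sigma_*^2}\epsilon+\mathcal O\left(\sigma_*\sqrt{\frac\kappa\epsilon}+\kappa\log\Big(2+\frac{\|\nabla F(\tilde w_0)\|^2}\epsilon\Big)\right).$$

*Proof.* Take $\sigma=\max\{\sigma_*,\sqrt{\kappa\epsilon}\}$ and $n=(\sigma/\sqrt\epsilon+16\sqrt\kappa)^2$. With $x=16\sqrt{\kappa/n}<1$, the accuracy bound in Theorem 3 equals $(1+x)(1-x)^2\epsilon\le\epsilon$. The work bound follows from $n\le(\sigma_*/\sqrt\epsilon+17\sqrt\kappa)^2$ and $n_0/\sigma^2\le512/\epsilon$. ∎

The values of $\mu$, $\sigma_*$ and $V_0$ matter only for accuracy. By Theorem 1, the output remains mean-stationary when they are misspecified.

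#### 3.5.2. Bounded Gradients: Convex and Non-Convex Cases

For losses such as the logistic loss, $\nabla F$ has bounded range. The unobserved martingale $e_t$ can leave that range, and the proof of Theorem 2 fails. We therefore replace $e_t$ by an observed target $y_k$ whose movement we can limit.

Suppose a routine $\mathrm{Solve}(y,\rho)$ is available for $\|y\|\le5r/6$ and $\rho>0$. It returns $w$ with $\mathbb E\|\nabla F(w)-y\|\le\rho$, using fresh samples and expected work at most $W(\rho)$. Any method that makes the gradient of $F(w)-y^Tw$ small will serve.

> **Algorithm 3: roulette in the outer loop**
>
> Set $y_1=0$. For $k=1,2,\dots$:
> 1. Set $\rho_k=\rho/k^2$, $B_k=\lceil G^2/\rho_k^2\rceil$ and $w_k=\mathrm{Solve}(y_k,\rho_k)$.
> 2. With fresh samples, form the sums $Z_j=\sum_{i\le j}(\nabla f(w_k;\xi_i)-y_k)$. Let $\tau$ be the first $j$ for which $\|Z_j\|>4B_k\rho_k$ or $j=B_k$.
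> 3. With probability $p_k=\tau/(2B_k)$, output $\hat w=w_k$. Otherwise set $y_{k+1}=y_k-Z_\tau/(2B_k-\tau)$.

**Theorem 4.** *Let Assumption 4 hold, let $0<\epsilon\le r^2$, and take $\rho=\sqrt\epsilon/12$. The output of Algorithm 3 is mean-stationary and $\epsilon$-accurate. The expected work is at most*

$$\sum_{k\ge1}(13/16)^{k-1}\big(W(\rho_k)+B_k\big).$$

*Proof.* *The targets are admissible.* While $\|y_k\|\le r\le G$, each summand of $Z_j$ has norm at most $2G\le2B_k\rho_k$. Hence $\|Z_\tau\|\le6B_k\rho_k$ and $\|y_{k+1}-y_k\|\le6\rho_k$. By induction, $\|y_k\|\le\pi^2\rho\le10\rho\le5r/6$ on every run.

*Termination.* Condition on the history before round $k$, and put $h_k=\nabla F(w_k)-y_k$. By Markov's inequality, $\|h_k\|\le2\rho_k$ with probability at least $1/2$. By Doob's maximal inequality,

$$\mathbb P\Big(\max_{j\le B_k}\|Z_j-jh_k\|>2B_k\rho_k\ \Big|\ w_k\Big)\le\frac{B_kG^2}{4B_k^2\rho_k^2}\le\frac14.$$

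So $\tau=B_k$ with probability at least $3/8$, and the algorithm stops in this round with probability at least $3/16$. This proves the work bound.

*Exactness.* Let $\mathbb E_k$ denote expectation given the history through the choice of $w_k$. By Lemma 2,

$$\mathbb E_k[p_k]\,h_k=\frac{\mathbb E_k[Z_\tau]}{2B_k}=-\mathbb E_k\big[(1-p_k)(y_{k+1}-y_k)\big].\tag{13}$$

Let $X_k=y_k$ if round $k$ is reached, and $X_k=\nabla F(\hat w)$ otherwise. By (13), $(X_k)$ is a martingale. It is bounded, starts at zero, and converges to $\nabla F(\hat w)$. Hence $\mathbb E[\nabla F(\hat w)]=0$.

*Accuracy.* The first equality in (13) gives $\mathbb E_k[p_k]\|h_k\|\le3\rho_k$. If $k^*$ is the last round, then

$$\mathbb E\|h_{k^*}\|^2=\sum_k\mathbb E\big[\mathbf 1_{\{k^*\ge k\}}\mathbb E_k[p_k]\|h_k\|^2\big]\le\sum_k3\rho_k^2\le4\rho^2.$$

Therefore $\mathbb E\|\nabla F(\hat w)\|^2\le(2\rho+10\rho)^2=\epsilon$. ∎

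**Corollary 2.** *Let Assumption 4 hold and let every $f(\cdot;\xi)$ be $L$-smooth. As $\epsilon\to0$, a mean-stationary, $\epsilon$-accurate point can be found with expected work $\mathcal O(\epsilon^{-3/2})$. If $F$ is convex, $\mathcal O(\epsilon^{-1}\log^3(1/\epsilon))$ suffices.*

*Proof.* Let $\Delta=F(0)-\inf_w(F(w)-r\|w\|)$. For $\|y\|\le5r/6$,

$$F(w)-y^Tw\ge F(0)-\Delta+r\|w\|/6.$$

So the tilted objective has a minimizer of norm at most $6\Delta/r$. Use Lemma 3 for $\mathrm{Solve}$. The resulting powers of $k$ in Theorem 4 are summable against $(13/16)^{k-1}$. ∎

This covers unregularized logistic regression with bounded features whenever the population minimizer exists and is unique. The model need not be well specified.

### 3.6. Lower Bounds

A *method* now means any procedure that knows $f$ and sees a random seed and the samples $\xi_1,\xi_2,\dots$. It stops at a stopping time $N$ and outputs a function $\hat w$ of what it has seen. Its computation is unrestricted.

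For a law $Q$, write $F_Q(w)=\mathbb E_Q[f(w;\xi)]$. Let

$$\mathcal N=\{Q:\ |dQ/dP-1|\le\delta\},$$

where $\delta\in(0,1/2]$ may be arbitrarily small. Expectations without a subscript are under $P$.

**Lemma 5.** *Suppose a method stops almost surely under every $Q\in\mathcal N$, and $\mathbb EN<\infty$. Let $X$ be a real function of its output with $\sup_{Q\in\mathcal N}\mathbb E_QX^2<\infty$. For bounded $h$ with $\mathbb Eh(\xi)=0$, define*

$$Z(\alpha)=\mathbb Ee^{\alpha h(\xi)},\qquad dP_\alpha=\frac{e^{\alpha h}}{Z(\alpha)}\,dP,\qquad H=\sum_{t\le N}h(\xi_t).$$

*Then, as $\alpha\to0$,*

$$\mathbb E_{P_\alpha}X\to\mathbb EX,\qquad\frac{\mathbb E_{P_\alpha}X-\mathbb E_{P_{-\alpha}}X}{2\alpha}\to\mathbb E[XH].$$

*Proof.* For small $\alpha$ we have $P_\alpha\in\mathcal N$. The likelihood ratio of the stopped run is $\Lambda_\alpha=e^{\alpha H}Z(\alpha)^{-N}$, and it has mean one. The variable $R_\alpha=(\sqrt{\Lambda_\alpha}-\sqrt{\Lambda_{-\alpha}})/\alpha$ tends to $H$ pointwise. By $1-e^{-x}\le x$ and Lemma 2,

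$$\mathbb ER_\alpha^2=\frac2{\alpha^2}\mathbb E\big[1-(Z(\alpha)Z(-\alpha))^{-N/2}\big]\le\mathbb EN\,\frac{\log(Z(\alpha)Z(-\alpha))}{\alpha^2}\longrightarrow\mathbb EN\,\mathbb Eh^2=\mathbb EH^2.$$

Pointwise convergence and this norm bound imply $R_\alpha\to H$ in $L^2$. For the same reason, $\sqrt{\Lambda_\alpha}\to1$ in $L^2$.

The variables $X\sqrt{\Lambda_\alpha}$ are bounded in $L^2$ and tend to $X$ pointwise, hence weakly. The two claims follow by passing to the limit in $\mathbb E[X\sqrt{\Lambda_\alpha}\cdot\sqrt{\Lambda_\alpha}]$ and in $\frac12\mathbb E[X(\sqrt{\Lambda_\alpha}+\sqrt{\Lambda_{-\alpha}})R_\alpha]$. ∎

**Theorem 5.** *Let Assumptions 1–3 hold under $P$. Suppose that, under every $Q\in\mathcal N$, a method stops almost surely and is mean-stationary for $F_Q$. Suppose also that $\sup_{Q\in\mathcal N}\mathbb E_Q\|\nabla F_Q(\hat w)\|^2<\infty$. If the method is $\epsilon$-accurate under $P$, then*

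$$\sqrt{\mathbb EN}\ \ge\ \frac{\sigma_*}{\sqrt\epsilon}-\sqrt\kappa.$$

*Proof.* We may assume $\mathbb EN<\infty$. For $Q\in\mathcal N$, the function $F_Q-F/2$ is convex, so $F_Q$ is $\mu/2$-strongly convex. Also $\|\nabla F_Q(w_*)\|\le\sigma_*$. Hence

$$\|\hat w-w_*\|\le\frac2\mu\big(\|\nabla F_Q(\hat w)\|+\sigma_*\big).$$

Lemma 5 therefore applies to every function of $\hat w$ with at most linear growth.

Fix $h$ as in that lemma, and let $U(w)=\mathbb E[h(\xi)\nabla f(w;\xi)]$. Since $dP_\alpha/dP=1+\alpha h+\mathcal O(\alpha^2)$ uniformly,

$$\nabla F_{P_\alpha}(w)=\nabla F(w)+\alpha U(w)+\mathcal O\big(\alpha^2(1+\|w\|)\big).$$

Mean-stationarity under $P_\alpha$ gives $\mathbb E_{P_\alpha}[\nabla F(\hat w)]=-\alpha\,\mathbb E_{P_\alpha}[U(\hat w)]+\mathcal O(\alpha^2)$.

Let $\nu$ be the law of $\hat w$ under $P$, and put $\bar g(\xi)=\int\nabla f(w;\xi)\,\nu(dw)$. Lemma 5, applied to the coordinates of $\nabla F(\hat w)$ and $U(\hat w)$, yields

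$$\mathbb E[H\,\nabla F(\hat w)]=-\mathbb E[U(\hat w)]=-\mathbb E[h(\xi)\bar g(\xi)].$$

By Cauchy–Schwarz and Lemma 2, each coordinate $i$ satisfies

$$(\mathbb E[h\bar g_i])^2\le\mathbb EN\cdot\mathbb Eh^2\cdot\mathbb E[(\nabla_iF(\hat w))^2].$$

The function $\bar g_i$ is square integrable with mean zero, so it is an $L^2$ limit of admissible functions $h$. Passing to that limit and summing over $i$ gives $\mathbb E\|\bar g\|^2\le\epsilon\,\mathbb EN$.

Finally, Jensen's inequality and (5) give $\mathbb E\|\bar g(\xi)-\nabla f(w_*;\xi)\|^2\le\kappa\epsilon$. The triangle inequality in $L^2$ yields $\sigma_*\le\sqrt{\epsilon\,\mathbb EN}+\sqrt{\kappa\epsilon}$. ∎

The bound holds at $P$ itself, with no maximum over nearby instances. It needs no Hessian and no limit in $\epsilon$.

When run with $\mu/2$ in place of $\mu$, rSARAH satisfies the hypotheses of Theorem 5. Indeed, Lemma 4 then applies under every $Q\in\mathcal N$, and $V_0$ and $\sigma_*$ are uniformly bounded over $\mathcal N$. This change affects only the constant inside the $\mathcal O$ of Corollary 1. Thus, on every instance with $\sigma_*>0$, the optimal expected sample size is $\sigma_*^2/\epsilon+\mathcal O(\epsilon^{-1/2})$.

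Lemma 5 also shows that unbiasedness in $w$ is unattainable under the same assumptions.

**Proposition 2.** *There is a problem on $\mathbb R$ satisfying Assumptions 1–3 with the following property. Suppose a method stops almost surely and satisfies $\mathbb E_Q\hat w=\arg\min F_Q$ for all $Q\in\mathcal N$. Then $\mathbb EN=\infty$ or $\sup_{Q\in\mathcal N}\mathbb E_Q\hat w^2=\infty$.*

*Proof.* Let $\psi(y)=y(3+\sin\log|y|)$, with $\psi(0)=0$. Away from zero, $1\le\psi'\le5$. So a function $\phi$ with $\phi'=\psi^{-1}$ is $1$-smooth and $\frac15$-strongly convex.

Take $f(w;\xi)=\phi(w)-\xi w$ with $\xi$ uniform on $\{-1,1\}$, and let $h(\xi)=\xi$. The minimizer under $P_\alpha$ is $\psi(\tanh\alpha)$. If both quantities were finite, Lemma 5 with $X=\hat w$ would make $\psi(\tanh\alpha)/\alpha$ converge as $\alpha\to0$. But this ratio has lower limit $2$ and upper limit $4$. ∎

Next we show that the sample size must be random, and that the scale $\kappa$ of the tail in Theorem 3 is optimal.

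**Theorem 6.** *Let $\kappa\ge4$ and $f(w;\xi)=\frac L2\xi w^2-w$, where $\xi$ is Bernoulli with parameter $\theta\in I=[1/\kappa,3/\kappa]$. Suppose that, for all $\theta\in I$, a method stops almost surely and satisfies $\mathbb E_\theta|F_\theta'(\hat w)|^2\le1$. Then, for every integer $n\ge0$,*

$$\beta:=\sup_{\theta\in I}\Big\{|\mathbb E_\theta F_\theta'(\hat w)|+2\sqrt{\mathbb P_\theta(N>n)}\Big\}\ \ge\ \frac1{10}e^{-25n/\kappa}.$$

These problems satisfy Assumptions 1–3 with $\mu=L/\kappa$. The accuracy hypothesis only asks the method to do as well as the point $w=0$.

*Proof.* Since $F_\theta'(w)=L\theta w-1$, we have $\mathbb E_\theta(L\theta\hat w)^2\le4$. The variable $X=L\hat w\mathbf 1_{\{N\le n\}}$ depends only on the seed and the first $n$ samples. So $q(\theta)=\theta\,\mathbb E_\theta X-1$ is a polynomial with $q(0)=-1$. By Cauchy–Schwarz, $|q|\le\beta$ on $I$.

Put $\theta_0=2/\kappa$. For complex $z$, we have $q(z)=z\,\mathbb E_{\theta_0}[X\Lambda_z]-1$, where

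$$\Lambda_z=\prod_{t\le n}\Big(\frac z{\theta_0}\Big)^{\xi_t}\Big(\frac{1-z}{1-\theta_0}\Big)^{1-\xi_t},\qquad\mathbb E_{\theta_0}|\Lambda_z|^2=\Big(1+\frac{|z-\theta_0|^2}{\theta_0(1-\theta_0)}\Big)^n.$$

Now $\theta_0(1-\theta_0)\ge1/\kappa$ and $\mathbb E_{\theta_0}X^2\le\kappa^2$. On the disc $|z-\theta_0|\le7/\kappa$, Cauchy–Schwarz therefore gives

$$|q(z)|\le1+9e^{49n/(2\kappa)}\le10e^{25n/\kappa}.$$

Let $\varrho=2+\sqrt3$ and $z(\zeta)=\theta_0+(\zeta+\zeta^{-1})/(2\kappa)$. This map sends the unit circle onto $I$, the point $-\varrho$ to $0$, and the circle $|\zeta|=\varrho^2$ into the disc above. Hadamard's three-circle theorem for $q(z(\zeta))$ gives $1=|q(0)|^2\le10\beta e^{25n/\kappa}$. ∎

Our last result is a converse to Theorem 2. It also shows that Theorem 4 needs bounded noise, not merely bounded variance.

**Proposition 3.** *Let $\phi$ be convex and $L$-smooth, with a nonempty bounded set of minimizers, and suppose it is not superlinear. Let $f(w;\xi)=\phi(w)-\xi^Tw$ and fix $r>0$.*

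*(a) No method stops almost surely and is mean-stationary for every finitely supported law with $\|\mathbb E\xi\|\le r$.*

*(b) Suppose $\nabla\phi$ is bounded, and consider only those laws that also satisfy $\mathbb E\|\xi\|^2\le1$. A method that stops almost surely and is mean-stationary for all of them has $\mathbb EN=\infty$ when $\xi\equiv0$.*

For small $r$, all these problems satisfy Assumptions 1 and 3.

*Proof.* The domain of the conjugate $\phi^*$ is convex and contains the range of $\nabla\phi$. It is not all of $\mathbb R^d$: otherwise $\phi(w)\ge R\|w\|-\max_{\|y\|\le R}\phi^*(y)$ for every $R$, and $\phi$ would be superlinear. So the domain lies in a half-space. There are thus a unit vector $a$ and a constant $c$ with $Y:=c-a^T\nabla\phi(\hat w)\ge0$.

Let $\xi=xa$ with probability $q$, and $\xi=0$ otherwise, where $0<qx\le r$. Under this law, mean-stationarity forces $Y$ to have mean $c-qx$. Under $\xi\equiv0$, it forces $\mathbb E_0Y=c$. Keeping only the runs that see nothing but zeros gives $c-qx\ge\mathbb E_0[Y(1-q)^N]$, that is,

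$$qx\le\mathbb E_0\big[Y\big(1-(1-q)^N\big)\big].$$

For (a), take $x=r/q$ and let $q\to0$. The right side tends to zero by dominated convergence, a contradiction.

For (b), take $x=q^{-1/2}$. Then $\mathbb E_0[YN]\ge q^{-1/2}$ for all small $q$. Since $Y$ is bounded, $\mathbb E_0N=\infty$. ∎

## 4. Conclusion

One coin toss per step turns the inner loop of iSARAH into a finite procedure that shifts the population gradient by a prescribed vector, exactly in the mean. Under the strongly convex assumptions of [1], this gives mean-stationary points at a cost whose leading term is optimal on every instance. Exactness extends to superlinear convex objectives, and to convex or non-convex objectives with bounded gradients and linear growth. We have not determined the optimal lower-order terms in Corollary 1, and Theorem 2 guarantees termination without a rate.
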